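# THE VALUE OF EXCLUDING THE ORIGIN IN BINARY AND TERNARY FRACTIONAL QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** To minimize $x^\top Ax/x^\top x$ over nonzero ternary vectors, Amaral and Bomze use a copositive formulation with a linear constraint that excludes the origin. The same device applies to binary vectors. The exact conic problem has the same value without this constraint, so we ask what it contributes to sum-of-squares approximations. For binary vectors in odd dimension $n$, the contribution can be the largest possible. There are instances where level one is exact with the constraint, while without it every level below $(n+1)/2$ fails, and level $(n+1)/2$ is known to solve all instances. For ternary vectors the constraint never changes the doubly nonnegative bound. Yet for all large $n$ there are ternary instances where level four is exact with it and $\Omega(n)$ levels are needed without it. Both families have coefficients of $O(n)$ bits. Conversely, on every instance $t$ additional levels recover all but a fraction $O(e^{-ct^2/n})$ of the advantage. In the binary case this rate is sharp up to the constants.

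**Key words:** *copositive optimization, fractional quadratic optimization, ternary optimization, sum-of-squares hierarchy*

**Mathematics Subject Classification:** *90C32, 90C22, 90C20, 90C09*

## 1 Introduction

### 1.1 A short motivation

Given a quadratic form $f(x)=x^\top Ax$, put $s(x)=x^\top x$ and consider the homogeneous fractional quadratic problem

$$\tau^*:=\min\left\{\frac{f(x)}{s(x)}:x\in\mathbb A^n\setminus\{o\}\right\},\qquad \mathbb A=\{0,1\}\ \text{ or }\ \mathbb A=\mathbb T:=\{-1,0,1\}. \tag{1.1}$$

The binary version contains the densest subgraph problem. The ternary version was studied by Bhaskara et al. [3], and further semidefinite relaxations appear in [20]. Amaral and Bomze [2] gave it a copositive formulation. Unlike [3], they model the condition $x\ne o$ explicitly, by the inequality $s\ge1$, which is linear in their indicator variables.

At first sight this inequality does nothing. A number $\lambda$ is a lower bound for (1.1) if and only if $f-\lambda s\ge0$ at all nonzero points, and at the origin this holds anyway. We ask whether the inequality helps to *certify* lower bounds, and by how much. We call a formulation *punctured* if it contains the inequality and *plain* otherwise, and we compare the two in the sum-of-squares hierarchy [13, 17, 21].

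- For binary problems with $n$ odd, the first punctured level can be exact while the plain hierarchy needs level $(n+1)/2$, the most that any instance needs (Theorem 2.2).
- For ternary problems, the two doubly nonnegative bounds always coincide (Proposition 3.1). But for large $n$, the fourth punctured level can be exact while the plain hierarchy needs $\Omega(n)$ levels (Theorem 3.4).
- For both alphabets and $0<\eta\le 1/2$, the plain hierarchy recovers all but a fraction $\eta$ of the difference within $O(\sqrt{n\log(1/\eta)})$ further levels (Theorem 4.2). The underlying rate is sharp for binary problems (Theorem 4.3).

The separating instances have polynomial encoding length but exponentially large coefficients. By Theorem 4.2 this is unavoidable if a gap of fixed size is to survive linearly many levels.

Binary quadratic problems that need about $n/2$ levels have been known since the work of Grigoriev [12] and Laurent [18]. Their instance does not show the present effect. Indeed, a punctured certificate yields a certificate with the multiplier $s$ (see the proof of Theorem 4.2), and that instance stays hard when multipliers are allowed [4, Thm. 1.2].

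The closest earlier work known to us concerns the minimum knapsack problem $\min\{\sum_ix_i:\sum_ix_i\ge q\}$ on $\{0,1\}^n$, which needs many levels for small $q>0$ [14, 15, 16]. There the origin must be removed to obtain the right value, and the difficulty comes from a weakly written constraint. In (1.1) the origin has no influence on the value, and the plain problem has no side constraint. We know of no earlier comparison of the two formulations.

### 1.2 Notation and preliminaries

We write $[1:n]=\{1,\dots,n\}$, $o$ for the zero vector, $e$ for the all-ones vector, $\mathbf 1_U$ for the indicator vector of a set $U$, and $A\bullet X=\operatorname{trace}(AX)$. For binary $x$ let $|x|=e^\top x$ and $x^U=\prod_{i\in U}x_i$. Falling factorials are denoted by $[\theta]_j=\theta(\theta-1)\cdots(\theta-j+1)$.

Let $\mathcal V_r$ be the span of the functions on $\mathbb A^n$ that depend on at most $r$ coordinates. These are the polynomials of degree at most $r$ in the indicators of the events $x_i=a$, $a\in\mathbb A$. Let $\Sigma_r$ be the cone of sums of squares of members of $\mathcal V_r$. We use three facts without comment:

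- $\Sigma_r\Sigma_{r'}\subseteq\Sigma_{r+r'}$;
- a nonnegative function of $r$ coordinates lies in $\Sigma_r$;
- fixing coordinates preserves membership in $\Sigma_r$.

The plain and punctured bounds of level $r\ge1$ are

$$\rho_r:=\sup\{\lambda:f-\lambda s\in\Sigma_r\},\qquad \rho_r^\blacklozenge:=\sup\{\lambda:f-\lambda s\in\Sigma_r+(s-1)\Sigma_{r-1}\}. \tag{1.2}$$

Both are nondecreasing in $r$, and $\lambda_{\min}(A)\le\rho_r\le\rho_r^\blacklozenge\le\tau^*=\rho_n$.

Next we recall the conic formulation. Let $u,y,z$ indicate the coordinates of $x$ equal to $0,1,-1$, respectively, so that $x=y-z$ and $u+y+z=e$. In the binary case $z$ is omitted. The plain formulation uses $w=[1,u^\top,y^\top,z^\top]^\top$, whose first coordinate has index $0$. The punctured one appends the slack $\nu=e^\top(y+z)-1$. In either case write the linear equations as $Cw=o$, and let $B$ index the coordinates of $y$ and $z$. Replacing $ww^\top$ by $Y$, and hence $xx^\top$ by $X=Y_{yy}-Y_{yz}-Y_{zy}+Y_{zz}$, gives

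$$\inf\left\{A\bullet X:\ \operatorname{trace}X=1,\ C^\top C\bullet Y=0,\ Y_{0i}=Y_{ii}\ (i\in B),\ Y\in\mathcal K\right\}. \tag{1.3}$$

For positive semidefinite (psd) $Y$, the second constraint means $CY=O$.

If $\mathcal K$ is the completely positive cone, the punctured ternary version of (1.3) is [2, (3.9)] for the denominator $s$. Burer's argument [6] shows that both versions then have value $\tau^*$. Each nonzero rank-one summand of $Y$ is a multiple of some $ww^\top$ with $w\ge o$, $w_0=1$ and $Cw=o$, and the equations $Y_{0i}=Y_{ii}$ force $y,z$ to be binary. So $X$ is a nonnegative combination of matrices $xx^\top$ with $x\in\mathbb A^n$, to which the origin adds nothing.

If $\mathcal K$ is the doubly nonnegative cone (psd matrices without negative entries), we denote the plain and punctured values by $\delta$ and $\delta^\blacklozenge$.

**Remark 1.** Our negative results on $\rho_r$ also apply to Parrilo's approximations [21] of the copositive cone. A dual solution of the plain problem (1.3) with value $\lambda$ has a slack matrix $S$ with $w^\top Sw=f-\lambda s$ on $\mathbb A^n$. Suppose that $(\sum_iw_i^2)^k\sum_{i,j}S_{ij}w_i^2w_j^2$ is a sum of squares of polynomials in $w$. On $\mathbb A^n$ we have $w_i^2=w_i$ and $\sum_iw_i=n+1$. Hence $f-\lambda s\in\Sigma_{k+2}$, and so $\lambda\le\rho_{k+2}$.

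## 2 Binary Fractional Quadratic Problems

Let $\mathbb A=\{0,1\}$. Take any vector $b$ with an entry equal to $1$, and put

$$A=bb^\top-2\operatorname{Diag}b,\qquad\text{so that}\qquad f+s=(s-1)+(b^\top x-1)^2\ \text{ on }\{0,1\}^n. \tag{2.1}$$

The right-hand side vanishes at a unit vector. Moreover, every doubly nonnegative $Y$ feasible to the punctured problem (1.3) satisfies

$$A\bullet X+Y_{00}=b^\top Xb-2b^\top\operatorname{diag}X+Y_{00}\ge0\qquad\text{and}\qquad 1-Y_{00}=Y_{0\nu}\ge0.$$

Therefore

$$\rho_1^\blacklozenge=\delta^\blacklozenge=\tau^*=-1. \tag{2.2}$$

To bound the plain hierarchy we use a functional that divides by a linear form.

**Lemma 2.1.** *Let $d$ be a linear form whose only zero on $\{0,1\}^N$ is $o$, and define*

$$\partial(q):=\sum_{x\in\{0,1\}^N\setminus\{o\}}(-1)^{|x|+1}\,\frac{q(x)}{d(x)} .$$

*Then $\partial(dq)=q(o)$ for every polynomial $q$ of degree less than $N$.*

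*Proof.* Every monomial of $q$ misses a variable, so $\sum_x(-1)^{|x|}q(x)=0$. □

Every quadratic polynomial that is nonnegative on $\{0,1\}^n$ lies in $\Sigma_{\lceil(n+1)/2\rceil}$ [9, 22]. For $n=2m+1$ we thus always have $\rho_{m+1}=\tau^*$, and the level in the next theorem cannot be raised. The proof combines signed point evaluations with a dimension count, in the spirit of [4].

**Theorem 2.2.** *Let $n=2m+1\ge3$ and let $\Gamma\ge2$ be an integer. Put*

$$J=4^m\Gamma,\qquad K=2m\,8^mJ,\qquad b=[1,\ Ke^\top,\ -(K+J)e^\top]^\top\quad(e\in\mathbb R^m).$$

*Then the binary instance (2.1) has integer entries of $O(n+\log\Gamma)$ bits, and*

$$\rho_1^\blacklozenge=\delta^\blacklozenge=\tau^*=-1\qquad\text{while}\qquad\rho_m\le-\Gamma .$$

*Proof.* By (2.2), only the last inequality needs proof. Fix the first coordinate at zero and write the others as $x=(x',x'')\in\{0,1\}^m\times\{0,1\}^m$. Then $f=d(d-2)$ with

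$$d=K(|x'|-|x''|)-J|x''| .$$

Let $V=\{x:|x'|=|x''|\}$. On $V$ we have $d=-J|x''|$, and outside $V$ we have $|d|\ge K-Jm>8^mJm$. So Lemma 2.1 applies with $N=2m$.

Since $|x|$ is even on $V$, the functional $\partial$ gives each point of $V\setminus\{o\}$ the weight $1/(J|x''|)\ge1/(Jm)$. All its other weights have modulus less than $1/(8^mJm)$. Consequently

$$\partial(f)=-2,\qquad \partial(s)\le 4^m\cdot\frac2J=\frac2\Gamma. \tag{2.3}$$

We claim that $\partial(p^2)\ge0$ for all $p$ in $\mathcal Z:=\{p\in\mathcal V_m:p(o)=0\}$. To see this we split $\mathcal Z$ into two subspaces.

The first is $d\,\mathcal V_{m-1}$. For $g\in\mathcal V_{m-1}$ and $p\in\mathcal Z$, Lemma 2.1 gives $\partial(dg\,p)=g(o)p(o)=0$. So this subspace lies in the kernel of the bilinear form $\partial(pp')$ on $\mathcal Z$. If $dg=0$, then $g$ vanishes off the origin, and also $g(o)=\partial(dg)=0$. Hence its dimension is $\dim\mathcal V_{m-1}$.

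For the second, put $\zeta=(x',e-x'')$, so that $V=\{|\zeta|=m\}$. Restricted to $V$, the monomials $\zeta^S$ with $|S|=m$ are the indicators of the points of $V$. Let $\mathcal W\subseteq\mathcal Z$ be the span of all of them except the one belonging to $x=o$. Its dimension is $\binom{2m}m-1$.

Take $p=\sum_Sp_S\zeta^S\in\mathcal W$. The Cauchy–Schwarz inequality gives $p^2\le4^m\sum_Sp_S^2\zeta^S$, and each $\zeta^S$ is nonzero at $2^m$ points. Thus

$$\sum_{x\notin V}p(x)^2\le8^m\sum_Sp_S^2=8^m\sum_{x\in V\setminus\{o\}}p(x)^2 .$$

Comparing weights, we get $\partial(p^2)>0$ unless $p=0$.

It follows that the two subspaces meet only in zero. Their dimensions add up to $\dim\mathcal V_m-1=\dim\mathcal Z$, and the claim follows.

Finally suppose that $f+\mu s=\sum_jp_j^2$ with $p_j\in\mathcal V_m$ and $\mu>0$. Evaluation at $o$ shows that all $p_j$ lie in $\mathcal Z$. By (2.3), $0\le\partial(f+\mu s)\le-2+2\mu/\Gamma$, so $\mu\ge\Gamma$. □

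For even $n\ge4$, appending a zero to $b$ gives the same conclusion with $m=n/2-1$.

## 3 Ternary Fractional Quadratic Problems

### 3.1 The doubly nonnegative relaxation

Now let $\mathbb A=\mathbb T$. Here the standard relaxation does not notice the constraint. The proof uses level sets, as in Charikar's treatment of the densest subgraph problem [7].

**Proposition 3.1.** *Let $\mathcal K$ be the doubly nonnegative cone. For both ternary versions of (1.3), the feasible matrices $X$ are exactly the psd matrices of trace one with $|X_{ij}|\le X_{ii}$ for all $i,j$. Hence $\delta=\delta^\blacklozenge$, and both equal the semidefinite bound of [3].*

*Proof.* Let $Y$ be feasible. Then $X$ is psd. For $k\in\{y_i,z_i\}$, the equation $CY=O$ gives

$$Y_{ku_j}+Y_{ky_j}+Y_{kz_j}=Y_{k0}=Y_{kk}.$$

Taking $j=i$ shows $Y_{y_iz_i}=0$, so $X_{ii}=Y_{y_iy_i}+Y_{z_iz_i}$. For general $j$ we obtain

$$|X_{ij}|\le Y_{y_iy_j}+Y_{y_iz_j}+Y_{z_iy_j}+Y_{z_iz_j}\le X_{ii}.$$

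Conversely, let $X$ be as stated. For $0<\theta<\max_iX_{ii}$, let $v$ be the indicator vector of $\{i:X_{ii}>\theta\}$, and put

$$w(\theta)=\left[1,\ (e-v)^\top,\ \tfrac12v^\top,\ \tfrac12v^\top,\ e^\top v-1\right]^\top\ge o .$$

Let $Y$ be $\int w(\theta)w(\theta)^\top d\theta$ with the matrix $\frac14\begin{bmatrix}X&-X\\-X&X\end{bmatrix}$ added to its $(y,z)$ block. Then $Y$ is psd, satisfies $CY=O$, and projects to $X$. The entries of that block are $\frac14(\min\{X_{ii},X_{jj}\}\pm X_{ij})\ge0$, and $Y_{kk}=\frac12X_{ii}=Y_{0k}$ for $k\in\{y_i,z_i\}$. So $Y$ is feasible to the punctured problem. Deleting its last row and column gives a matrix feasible to the plain one. □

### 3.2 Higher levels

The identity (2.1) uses the fact that a linear form in binary variables is also a quadratic form. For ternary $\xi$, the functions $\ell=\sum_va_v\xi_v$ and $d=\sum_va_v\xi_v^2$ differ. However, $\ell^2=d^2$ whenever all nonzero $\xi_v$ have the same sign. We enforce a common sign by a penalty. To keep low-degree functions from telling whether a sign has been chosen at all, we spread the sign over an expander.

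Let $D=1600$, and let $M$ be a large multiple of $4$. For every $\epsilon>0$, a large random $D$-regular graph has second eigenvalue at most $2\sqrt{D-1}+\epsilon$ with high probability [11]. Since $2\sqrt{D-1}<D/20$, there is a $D$-regular graph on $[1:M]$ whose adjacency matrix $G$ satisfies

$$\tfrac DM\,ee^\top+\tfrac D{20}\,I-G\quad\text{is psd.} \tag{3.1}$$

Each vertex $v$ receives ternary variables $c_v$, $\xi_v$ and $\omega_{v,1},\dots,\omega_{v,D}$. Put $a_v=1$ on $I_+=[1:3M/4]$ and $a_v=-1$ on the complement $I_-$. With $\ell$ and $d$ as above, define

$$E_v=\sum_{v'\sim v}c_{v'}-\tfrac{7D}4c_v-\sum_{l=1}^D\omega_{v,l},\qquad \pi_v=\xi_v(\xi_v-c_v),\qquad P=\sum_v\left(E_v^2+\pi_v\right).$$

Note that $\pi_v\ge0$ on $\mathbb T^2$, so $P\in\Sigma_2$. For a positive integer $K$ we consider the quadratic form

$$f=K^2(\ell^2+12MP)-2Kd \tag{3.2}$$

in these $(D+2)M$ variables.

**Lemma 3.2.** *We have $\ell^2+12MP-d^2\in\Sigma_3$.*

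*Proof.* Write $p\succeq_rq$ for $p-q\in\Sigma_r$. Let $c_v^\pm$ and $\xi_v^\pm$ be the indicators of $c_v=\pm1$ and $\xi_v=\pm1$, and let $S_\pm=\sum_vc_v^\pm$. Then

$$c_v^+\sum_{v'\sim v}c_{v'}^+\ \succeq_2\ c_v^+\sum_{v'\sim v}c_{v'}\ \succeq_2\ c_v^+\left(E_v+\tfrac{3D}4\right)\ \succeq_2\ \left(\tfrac{3D}4-1\right)c_v^+-E_v^2 .$$

The second step uses $c_v^+(1+\omega_{v,l})\ge0$. The difference in the third step is $(c_v^++\frac12E_v)^2+\frac34E_v^2$. Summing over $v$ and using (3.1), we get

$$\tfrac DMS_+^2+P\succeq_2\tfrac{3D}5S_+ .$$

By symmetry the same holds for $S_-$. Multiply the first relation by $S_-$, the second by $S_+$, and add:

$$(S_++S_-)\left(\tfrac DMS_+S_-+P\right)\succeq_3\tfrac{6D}5S_+S_- .$$

Since $M-S_+-S_-\in\Sigma_1$, the first factor may be replaced by $M$. This yields $MP\succeq_3\frac D5S_+S_-\succeq_3S_+S_-$.

Next, $\xi_v^\pm\le c_v^\pm+\pi_v$ pointwise. Hence for all vertices $v,v'$,

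$$c_v^+c_{v'}^-+\pi_v+\pi_{v'}\ \succeq_3\ c_v^+\xi_{v'}^-+\pi_v\ \succeq_3\ \xi_v^+\xi_{v'}^- ,$$

because each difference is a nonnegative function of at most three coordinates. Therefore

$$12MP\ \succeq_3\ 4(S_+S_-+2MP)\ \succeq_3\ 4\sum_{v,v'}a_va_{v'}\xi_v^+\xi_{v'}^-=(d+\ell)(d-\ell).\qquad□$$

The next lemma is the main step. It uses a closure operation on an expander, an idea familiar from lower bounds for the polynomial calculus [1]. All implied constants are absolute.

**Lemma 3.3.** *Let $f$ be given by (3.2) and let $r\le M/(40(D+1))$. If $f+\mu s\in\Sigma_r$ with $\mu\ge0$, then $K\le2^{O(M)}\mu$.*

*Proof.* **Closed sets.** Call $F\subseteq[1:M]$ *closed* if every vertex outside $F$ has at most $D/4$ neighbours in $F$. The smallest closed superset $\operatorname{cl}T$ of a set $T$ arises by adding violating vertices one at a time. We have

$$|\operatorname{cl}T|\le2|T|\qquad\text{if }|T|\le M/20. \tag{3.3}$$

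Otherwise $T$ is nonempty and the process reaches a set $Z$ of size $2|T|$ that spans more than $|T|D/4$ edges. Then $\mathbf 1_Z^\top G\mathbf 1_Z>|Z|D/4$, whereas (3.1) bounds this quantity by $|Z|D(\frac1{10}+\frac1{20})$.

For closed $F$ let $\chi_T(F)=1$ if $T\subseteq F$, and $\chi_T(F)=0$ otherwise. Thus $\chi_T=\chi_{\operatorname{cl}T}$. A function on the closed sets has *order $k$* if it is a linear combination of functions $\chi_T$ with $|T|\le k$. Orders add under multiplication.

Let $\mathcal F$ be the family of closed sets of size at most $M/10$. By triangularity, every $\phi:\mathcal F\to\mathbb R$ has a unique expansion $\phi=\sum_{F\in\mathcal F}\hat\phi(F)\chi_F$. Möbius inversion of $U\mapsto\phi(\operatorname{cl}U)$ gives

$$\hat\phi(F)=\sum_{T:\ \operatorname{cl}T=F}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}\phi(\operatorname{cl}U). \tag{3.4}$$

So $\hat\phi(F)$ is a signed sum of at most $3^M$ values of $\phi$, all taken at closed subsets of $F$.

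Put $\Lambda(\phi)=\sum_{F\in\mathcal F}\hat\phi(F)$. Then $|\Lambda(\phi)|\le6^M\max_{\mathcal F}|\phi|$. By (3.3), $\Lambda(\chi_T)=1$ for $|T|\le M/20$. Hence

$$\Lambda(\phi)=\phi([1:M])\qquad\text{if $\phi$ has order at most }M/20. \tag{3.5}$$

**Zeros of the penalty.** For closed $F$ let $Q_F$ be the cube of all $\xi\in\{0,1\}^M$ that vanish on $F$. Extend $\xi\in Q_F$ to a point $x(F,\xi)$ as follows. Put $c=e-\mathbf 1_F$. As $F$ is closed, the integer $t_v=\sum_{v'\sim v}c_{v'}-\frac{7D}4c_v$ lies in $[-D,D]$. Let the first $|t_v|$ of the variables $\omega_{v,l}$ equal the sign of $t_v$, and let the others be zero.

At these points $P=0$ and $\ell=d$, so $f=d(K^2d-2K)$. Also $x([1:M],o)=o$.

Write $q_F(\xi)=q(x(F,\xi))$ for any function $q$, and put $k=(D+1)r\le M/40$. Each $\omega_{v,l}$ depends on $D+1$ coordinates of $c$. So every $p\in\mathcal V_r$ satisfies

$$p_F(\xi)=\sum_{|U|\le r}\gamma_U(F)\,\xi^U\qquad\text{with all $\gamma_U$ of order }k. \tag{3.6}$$

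**A functional.** For $T\subseteq I_+$, let $\partial_T$ be the functional of Lemma 2.1 on the cube of binary vectors supported in $T$, where $d=|\xi|$. Define

$$L(q):=\Lambda\big(F\mapsto\partial_{I_+\setminus F}(q_F)\big).$$

Then $L(f)=-2K$ and $|L(s)|\le2^{O(M)}$.

Let $V$ be the set of points $x(F,\xi)$ with $F\in\mathcal F$, $\xi\in Q_F$ and $d=0$. We claim that

$$|L(p^2)|\le2^{O(M)}\beta^2,\quad\text{where }\beta:=\max_V|p|,\qquad\text{for all }p\in\mathcal V_r\text{ with }p(o)=0. \tag{3.7}$$

This implies the lemma. Indeed, if $f+\mu s=\sum_jp_j^2$ with $p_j\in\mathcal V_r$, then all $p_j$ vanish at $o$. Since $f=0$ on $V$ and $|V|\le4^M$, we get

$$|\mu L(s)-2K|\le2^{O(M)}\sum_j\sum_{x\in V}p_j(x)^2=2^{O(M)}\mu\sum_{x\in V}s(x)\le2^{O(M)}\mu .$$

**Division by $d$.** To prove (3.7), fix $F\in\mathcal F$ and put $m_F=|I_-\setminus F|$. Then $r\le m_F\le M/4$, while $|I_+\setminus F|>M/2$.

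On $Q_F$ use the coordinates $\zeta_v=\xi_v$ for $v\in I_+\setminus F$ and $\zeta_v=1-\xi_v$ for $v\in I_-\setminus F$. Then $d=|\zeta|-m_F$, and

$$(m_F-|S|)\,\zeta^S=\sum_{v\notin S\cup F}\zeta^{S\cup\{v\}}-d\,\zeta^S .$$

Applying this repeatedly to monomials of degree below $m_F$, we obtain

$$p_F=d\,g_F+h_F,$$

where $\deg g_F<m_F$ and $h_F$ is a combination of monomials $\zeta^S$ with $|S|=m_F$. The coefficients of $h_F$ are the values of $p_F$ on $\{d=0\}$. Hence $|h_F|\le2^M\beta$ on $Q_F$.

Put $\phi(F)=g_F(o)$, where $o$ means $\xi=o$. We have $h_F(o)=p_F(o)=\gamma_\emptyset(F)$, and this number has modulus at most $\beta$. The polynomial $dg_F^2+2g_Fh_F$ has degree below $M/2$, so Lemma 2.1 gives

$$\partial_{I_+\setminus F}(p_F^2)=2\phi(F)\gamma_\emptyset(F)+\partial_{I_+\setminus F}(h_F^2).$$

The last term has modulus at most $8^M\beta^2$. It remains to bound $\Lambda(\phi\gamma_\emptyset)$.

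**The function $\phi$ nearly has order $k$.** Let $F\in\mathcal F$ be a set that is not the closure of any set with at most $k$ elements, and put $T=I_+\setminus F$. For every closed $F'\subseteq F$, Lemma 2.1 and (3.6) give

$$\phi(F')=\partial_T(d\,g_{F'})=\sum_U\gamma_U(F')\,\partial_T(\xi^U)-\partial_T(h_{F'}).$$

As a function of $F'$, the sum over $U$ has order $k$, so its coefficient at $\chi_F$ is zero. By (3.4), $|\hat\phi(F)|\le3^M4^M\beta$.

For all other $F\in\mathcal F$, the function $\chi_F$ has order $k$. Thus $\phi=\phi_0+\phi_1$ on $\mathcal F$, where $\phi_0$ has order $k$ and $|\phi_1|\le2^{O(M)}\beta$.

The product $\phi_0\gamma_\emptyset$ has order $2k\le M/20$, and $\gamma_\emptyset([1:M])=p(o)=0$. So $\Lambda(\phi_0\gamma_\emptyset)=0$ by (3.5). Since $|\Lambda(\phi_1\gamma_\emptyset)|\le2^{O(M)}\beta^2$, the claim (3.7) follows. □

One more variable makes the punctured bound exact.

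**Theorem 3.4.** *There are absolute constants $\varepsilon>0$ and $n_0$ with the following property. For all integers $n\ge n_0$ and $\Gamma\ge2$, there is a ternary instance of (1.1), whose numerator has integer coefficients of $O(n+\log\Gamma)$ bits, such that*

$$\rho_4^\blacklozenge=\tau^*=-1\qquad\text{while}\qquad\rho_r\le-\Gamma\quad\text{for all }r\le\varepsilon n .$$

*Proof.* Let $M$ be the largest multiple of $4$ with $(D+2)M\le n-1$. Regard (3.2) as a form in $n-1$ variables, some of which may not occur. Choose $K=2^{O(M)}\Gamma$ so large that the conclusion of Lemma 3.3 implies $\mu\ge\Gamma$. By Lemma 3.2, the form $h=f+s=x^\top Hx$ satisfies

$$h=(s-1)+(Kd-1)^2+K^2(\ell^2+12MP-d^2)\ \in\ (s-1)+\Sigma_3 .$$

With a new ternary variable $x_0$, put $\tilde s=s+x_0^2$ and

$$\tilde h=h+\sum_{i,j}\Big(|H_{ij}|\,x_0(2x_0-x_i-x_j)-H_{ij}x_0^2\Big).$$

Our instance has numerator $\tilde h-\tilde s$ and denominator $\tilde s$. We have

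$$\tilde h=(1-x_0^2)h+\sum_{i,j}\Big(|H_{ij}|\,x_0(2x_0-x_i-x_j)-H_{ij}x_0^2(1-x_ix_j)\Big).$$

Each summand depends on at most three coordinates. It vanishes if $x_0=0$. Otherwise it is nonnegative, because $0\le1-\alpha\beta\le2-\alpha-\beta$ for $\alpha=x_0x_i$ and $\beta=x_0x_j$.

Since $(1-x_0^2)(s-1)=(1-x_0^2)(\tilde s-1)$, it follows that $\tilde h\in\Sigma_4+(\tilde s-1)\Sigma_1$. Moreover, $\tilde h$ vanishes at the all-ones vector. Hence $\rho_4^\blacklozenge=\tau^*=-1$.

Finally, setting $x_0$ and the unused variables to zero turns a plain certificate for this instance into one for (3.2). Lemma 3.3 gives $\rho_r\le-\Gamma$ for $r\le M/(40(D+1))$. □

## 4 Trading the Constraint for Additional Levels

We now bound the advantage of the punctured formulation on all instances, for either alphabet.

**Lemma 4.1.** *Let $0\le j<n$ be an integer, and let $\psi$ be a univariate polynomial that is nonnegative on the real interval $[j,n]$. Then $[s]_j\,\psi(s)\in\Sigma_{j+\deg\psi}$.*

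*Proof.* We have $n-s\in\Sigma_1$, and $[s]_i=i!\sum_{|U|=i}\prod_{l\in U}x_l^2\in\Sigma_i$ for every $i$. By the Markov–Lukács theorem, $\psi(\theta)$ has one of the forms

$$p^2+(\theta-j)(n-\theta)q^2\qquad\text{or}\qquad(\theta-j)p^2+(n-\theta)q^2,$$

with summands of degree at most $\deg\psi$. Now use $[s]_j(s-j)=[s]_{j+1}$. □

The polynomial in the next proof is modelled on small-error quantum search [5, 19]. Chebyshev polynomials were used for minimum knapsack certificates in [15]; see also [16].

**Theorem 4.2.** *For every binary or ternary instance of (1.1) and all integers $r\ge1$, $t\ge0$,*

$$\rho_r^\blacklozenge-\rho_{r+t}\ \le\ 4^{-\lfloor t^2/(64n)\rfloor}\left(\rho_r^\blacklozenge-\rho_r\right).$$

*Proof.* Put $k=\lfloor t^2/(64n)\rfloor$. The assertion is trivial if $k=0$ or $t\ge n$, so assume $1\le k<n$. Let $T_N$ denote the Chebyshev polynomial of degree $N$. For $j\in[1:k]$ put

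$$N_j=\left\lceil\sqrt{2n/j}\,\right\rceil,\qquad q_j(\theta)=\tfrac12\Big(1-T_{N_j}\big(1-2(\theta-j)/n\big)\Big).$$

Then $q_j(j)=0$ and $0\le q_j\le1$ on $[j,n]$. On $[0,j]$ the function $|q_j|$ decreases. From $T_N(1+\epsilon)\ge1+N^2\epsilon$ for $\epsilon\ge0$, we get $|q_j(0)|\ge2$.

Let $q=\prod_jq_j/q_j(0)$ and $\gamma=\prod_jq_j(0)^{-2}\le4^{-k}$. Then $q(0)=1$, $|q|\le1$ on $[0,n]$, and

$$\deg q\le2\sqrt{2nk}+k\le4\sqrt{nk}\le t/2 .$$

So $\psi(\theta)=(1-q(\theta)^2)/\theta$ is a polynomial that is nonnegative on $[0,n]$, and $\psi(s)\in\Sigma_{t-1}$ by Lemma 4.1. Telescoping gives

$$s\big(\gamma-q(s)^2\big)=\gamma\sum_{j=1}^k[s]_j\,\big(1-q_j(s)^2\big)\prod_{i=1}^{j-1}\frac{q_i(s)^2}{s-i}.$$

The factor following $[s]_j$ is a polynomial that is nonnegative on $[j,n]$. By Lemma 4.1 again, $s(\gamma-q(s)^2)\in\Sigma_{t+1}$.

Now take $\lambda'\le\lambda$ with $f-\lambda's\in\Sigma_r$ and $h:=f-\lambda s\in\Sigma_r+(s-1)\Sigma_{r-1}$. Since $s\in\Sigma_1$ and $s(s-1)\in\Sigma_2$, we have $sh\in\Sigma_{r+1}$. Therefore

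$$h+\gamma(\lambda-\lambda')s=\psi(s)\,sh+q(s)^2(f-\lambda's)+(\lambda-\lambda')\,s\big(\gamma-q(s)^2\big)\ \in\ \Sigma_{r+t}.$$

Thus $\rho_{r+t}\ge\lambda-\gamma(\lambda-\lambda')$. Let $\lambda\to\rho_r^\blacklozenge$ and $\lambda'\to\rho_r$. □

Note that $\rho_r^\blacklozenge-\rho_r\le\lambda_{\max}(A)-\lambda_{\min}(A)$. So a gap of size one can survive $\Omega(n)$ further levels only if $A$ has entries of size $2^{\Omega(n)}$.

To show that the rate is sharp we use Blekherman's symmetrization, as in [19], together with a growth estimate, as in [5]. A multilinear polynomial is *harmonic* if its partial derivatives sum to zero. We need three known facts.

**(a)** On $\{0,1\}^m$, a polynomial of degree at most $t\le m/2$ is a sum of terms $H(x)|x|^l$, where $H$ is harmonic and homogeneous of some degree $i\le t-l$ [4, Thm. 3.2].

**(b)** Let $H,H'$ be harmonic and homogeneous of degrees $i,i'$. The average of $HH'$ over $\{|x|=j\}$ is zero if $i\ne i'$. If $i=i'$, it is $[j]_i[m-j]_i$ times a psd bilinear form in $H,H'$ that does not depend on $j$ [10, Thm. 3.10, Lem. 3.12].

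**(c)** A polynomial of degree at most $N\le R/2$ that is bounded in modulus by one at $0,1,\dots,R$ is bounded in modulus by $C_0e^{C_0N^2/R}$ on $[0,R]$, where $C_0$ is an absolute constant [8].

**Theorem 4.3.** *There is an absolute constant $C$ such that for every $n=2m+1\ge3$ and every $t\in[1:m]$, some binary instance satisfies*

$$\rho_1^\blacklozenge-\rho_t\ \ge\ C^{-1}e^{-Ct^2/n}\left(\rho_1^\blacklozenge-\rho_1\right)>0 .$$

*Proof.* We use instances (2.1) with $\max_ib_i=K$. For these, $A+2KI$ is psd, so $\rho_1^\blacklozenge-\rho_1\le2K$.

If $t>m/100$, take the instance of Theorem 2.2 with $\Gamma=2$. It has $\rho_1^\blacklozenge-\rho_t\ge1$ and $K=2^{O(n)}$, which suffices.

Now let $t\le m/100$, and take $b=[1,Ke^\top,-Ke^\top]^\top$. Suppose that $f+\mu s\in\Sigma_t$ with $\mu>0$. Fix the first coordinate at zero, expand the squared polynomials by (a) in both blocks $x',x''$, and average over $|x'|=\alpha$, $|x''|=\beta$. With $g_i(\theta)=[\theta]_i[m-\theta]_i$, fact (b) yields

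$$K^2(\alpha-\beta)^2-2K(\alpha-\beta)+\mu(\alpha+\beta)=\sum_{i,l=0}^tg_i(\alpha)\,g_l(\beta)\,\sigma_{il}(\alpha,\beta). \tag{4.1}$$

Here $\sigma_{il}$ is a sum of squares of polynomials of degree at most $t-i$ in $\alpha$ and at most $t-l$ in $\beta$. Both sides of (4.1) have degree at most $2t\le m$ in each variable and agree on $\{0,\dots,m\}^2$. So (4.1) is a polynomial identity.

Evaluation at $(0,0)$ shows that $\sigma_{00}$ vanishes there, and hence so does its gradient. Set $\beta=0$ and differentiate at $\alpha=0$. Since $|g_i'(0)|=(i-1)!\,[m]_i$ for $i\ge1$, we obtain

$$2K\le\mu+\sum_{i=1}^t\phi_i(0),\qquad\text{where }\ \phi_i(\theta):=(i-1)!\,[m]_i\,\sigma_{i0}(\theta,\theta). \tag{4.2}$$

Each $\phi_i$ is nonnegative and has degree at most $4t$.

At $\alpha=\beta=j\in[1:m]$, all terms on the right of (4.1) are nonnegative, and their sum is $2\mu j$. Hence

$$\binom{j-1}{i-1}\,\frac{[m-j]_i}{[m]_i}\,\phi_i(j)\le2\mu .$$

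For $9i\le j\le m/2$, the first factor is at least $9^{i-1}$ and the second is at least $3^{-i}$. So $\phi_i\le18\mu\,3^{-i}$ at all integers of the interval $[9i,\lfloor m/2\rfloor]$, whose length $R$ is at least $m/3$.

Fact (c) extends this bound to the whole interval at the cost of a factor $C_0e^{16C_0t^2/R}$. By the extremal property of Chebyshev polynomials, passing from the interval to the point $0$ costs at most a further factor

$$T_{4t}(1+18i/R)\le e^{24t\sqrt{i/R}}\le e^{\,i+144t^2/R}.$$

As $\sum_i(e/3)^i$ converges, (4.2) gives $K\le C_1e^{C_1t^2/n}\mu$ with an absolute constant $C_1$. In other words, $-\rho_t\ge\kappa:=KC_1^{-1}e^{-C_1t^2/n}$. Choose $K$ so large that $\kappa\ge2$. Then $\rho_1^\blacklozenge-\rho_t\ge\kappa-1\ge\kappa/2$, and the assertion follows. □

## 5 Conclusions

Excluding the origin from (1.1) changes neither the valid lower bounds nor the value of the exact copositive formulation. Even so, it can decide whether the sum-of-squares hierarchy solves an instance at a fixed level or only at a level linear in $n$. For binary problems we determined the largest possible saving, exactly in odd dimension, and the rate at which extra levels replace the constraint. For ternary problems the constraint can be dropped from the doubly nonnegative relaxation without loss, but in general not from higher levels.

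Our instances have coefficients of both signs and nonzero diagonals, so they say nothing about unweighted graphs. The constant $\varepsilon$ obtained in Theorem 3.4 is only about $10^{-8}$. We do not know its best value, or whether level four can be replaced by level two.

## References

[1] M. Alekhnovich and A.A. Razborov, Lower bounds for polynomial calculus: non-binomial case, in *Proc. 42nd IEEE FOCS*, 2001, pp. 190–199.

[2] P.A. Amaral and I.M. Bomze, Copositivity-based approximations for mixed-integer fractional quadratic optimization, *Pac. J. Optim.* 11 (2015) 225–238.

[3] A. Bhaskara, M. Charikar, R. Manokaran and A. Vijayaraghavan, On quadratic programming with a ratio objective, in *Proc. ICALP 2012*, pp. 109–120; arXiv:1101.1710.

[4] G. Blekherman, J. Gouveia and J. Pfeiffer, Sums of squares on the hypercube, *Math. Z.* 284 (2016) 41–54. Numbering as in arXiv:1402.4199.

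[5] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka, Bounds for small-error and zero-error quantum algorithms, in *Proc. 40th IEEE FOCS*, 1999, pp. 358–368.

[6] S. Burer, On the copositive representation of binary and continuous nonconvex quadratic programs, *Math. Program.* 120 (2009) 479–495.

[7] M. Charikar, Greedy approximation algorithms for finding dense components in a graph, in *Proc. APPROX 2000*, pp. 84–95.

[8] D. Coppersmith and T.J. Rivlin, The growth of polynomials bounded at equally spaced points, *SIAM J. Math. Anal.* 23 (1992) 970–983.

[9] H. Fawzi, J. Saunderson and P.A. Parrilo, Sparse sums of squares on finite abelian groups and improved semidefinite lifts, *Math. Program.* 160 (2016) 149–191.

[10] Y. Filmus and E. Mossel, Harmonicity and invariance on slices of the Boolean cube, *Probab. Theory Related Fields* 175 (2019) 721–782. Numbering as in arXiv:1507.02713.

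[11] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, *Mem. Amer. Math. Soc.* 195 (2008), no. 910.

[12] D. Grigoriev, Complexity of Positivstellensatz proofs for the knapsack, *Comput. Complexity* 10 (2001) 139–154.

[13] D. Jibetean and E. de Klerk, Global optimization of rational functions: a semidefinite programming approach, *Math. Program.* 106 (2006) 93–109.

[14] A. Kurpisz, S. Leppänen and M. Mastrolilli, On the hardest problem formulations for the 0/1 Lasserre hierarchy, *Math. Oper. Res.* 42 (2017) 135–143.

[15] A. Kurpisz, A. Potechin and E.S. Wirth, SoS certification for symmetric quadratic functions and its connection to constrained Boolean hypercube optimization, in *Proc. ICALP 2021*; arXiv:2107.04100.

[16] A. Kurpisz, L. Slot and M. Zaytsev, On the distribution of unweighted minimum knapsack instances with large SOS rank, arXiv:2605.00594, 2026.

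[17] J.B. Lasserre, Global optimization with polynomials and the problem of moments, *SIAM J. Optim.* 11 (2001) 796–817.

[18] M. Laurent, Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope, *Math. Oper. Res.* 28 (2003) 871–883.

[19] T. Lee, A. Prakash, R. de Wolf and H. Yuen, On the sum-of-squares degree of symmetric quadratic functions, in *Proc. CCC 2016*; arXiv:1601.02311.

[20] F. de Meijer, V. Piccialli, R. Sotirov and A.M. Sudoso, Beyond binarity: semidefinite programming for ternary quadratic problems, arXiv:2603.28979, 2026.

[21] P.A. Parrilo, *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*, PhD thesis, California Institute of Technology, 2000.

[22] S. Sakaue, A. Takeda, S. Kim and N. Ito, Exact semidefinite programming relaxations with truncated moment matrix for binary polynomial optimization problems, *SIAM J. Optim.* 27 (2017) 565–582.
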